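\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\let\scr\mathscr
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\1{\mathbf{1}}
\newcommand\dd{{\rm d}}
\newcommand\eps{\varepsilon}

\begin{document}
\title{Poisson Versus Self-correcting:\\ The Shortest Prolongation with an
Asymptotically Uniformly Most Powerful Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process of known intensity is tested against local self-correcting
alternatives whose feedback function has a positive slope at zero. On a fixed
interval $[0,T]$ no test is asymptotically uniformly most powerful. We show
that such a test exists after a bounded random prolongation of the
observations. Its limit power is explicit and exceeds the Neyman-Pearson
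envelope of $[0,T]$ at every alternative. At level $\eps$ it ends by the time
$T(1+1/(\sqrt2\,z_{\eps/2}))$, where $z_{\eps/2}$ is the upper Gaussian
quantile. This constant cannot be reduced, and among prolongations of order $T$
ours is asymptotically the shortest, path by path. We also show that the least
worst-case mean duration of a sequential test whose limit power dominates the
envelope is $T(1-(1+o(1))/\sqrt{\pi\ln(1/\eps)})$ as first $T\to\infty$ and
then $\eps\to0$.
\end{abstract}

\section{Introduction}

In the self-correcting model of Isham and Westcott \cite{IW}, events become
more likely when their count $X_t$ lags behind a linear trend and less likely
when it runs ahead. Dachian and Kutoyants \cite{DK} studied the detection of a
weak feedback of this kind. Their counting process $X=\{X_t,\ t\ge0\}$ has
intensity
\begin{equation}
\label{model}
S_*\,\psi\bigl(\vartheta_T[S_*t-X_{t-}]\bigr),\qquad
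\vartheta_T=\frac{u}{S_*\dot\psi(0)\,T},
\end{equation}
where $S_*>0$ and $\psi$ are known, $\psi(0)=1$ and $\dot\psi(0)>0$. The
hypotheses are
$$
{\scr H}_0:\ u=0\quad\text{(Poisson)},\qquad
{\scr H}_1:\ u>0\quad\text{(self-correcting)}.
$$
As $T\to\infty$, observing $X$ on $[0,T]$ amounts to observing the
Ornstein-Uhlenbeck process
\begin{equation}
\label{OU}
\dd Y(s)=-u\,Y(s)\,\dd s+\dd W(s),\qquad Y(0)=0,
\end{equation}
on $[0,1]$. We write $\beta^\circ(u)$ for the largest power at $u$ of a level
$\eps$ test in this limit problem, and call $\beta^\circ$ the
{\sl Neyman-Pearson envelope}.

The same limit governs unit root testing. The most powerful test depends on
$u$, so no single test attains the envelope, although several come close
numerically (Elliott, Rothenberg and Stock \cite{ERS}, Jansson and Nielsen
\cite{JN}, and \cite[Section 4]{DK}).

Remark 2 of \cite{DK} obtains an asymptotically uniformly most powerful (AUMP)
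test by stopping when the observed information reaches a given value. This rule
goes back to Novikov \cite{Nov} and Lai and Siegmund \cite{LS}. For its use in
unit root testing and the law of its duration, see Nagai, Nishiyama and Hitomi
\cite{NNH} and Jin and Nagai \cite{JiN}. The price is high: the duration is
unbounded, and its limit mean tends to infinity with $u$. We ask how much
observation time is really needed. Throughout, a sequential test is called
AUMP in comparison with all tests that use the same stopping time.

\bigskip
\noindent
{\bf Example.} Let $\Phi$ be the standard Gaussian distribution function,
$\Phi(-z_\alpha)=\alpha$, and $z=z_{\eps/2}$. Observe $X$ on $[0,T]$, and
continue for as long as both
$$
(X_t-S_*t)^2>S_*(t-T)\qquad\text{and}\qquad
\int_0^t(X_r-S_*r)^2\,\dd r<\frac{S_*T^2}{4z^2}.
$$
Reject ${\scr H}_0$ if the second inequality still holds on stopping. The first
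inequality forces the integral to grow, so on every trajectory the observations
end by the time $\kappa_\eps T$, where
$$
\kappa_\eps=1+\frac{1}{\sqrt2\,z_{\eps/2}}.
$$

\bigskip

We prove that this test is AUMP and that its limit power lies strictly above
$\beta^\circ$ (Theorem \ref{T1}). The main result is the converse (Theorem
\ref{T2}). At every level $\eps$, no prolongation of $[0,T]$ with a smaller
constant than $\kappa_\eps$ has an AUMP test. Moreover, any prolongation of
order $T$ that has one asymptotically stops no earlier than the Example. Thus
uniform optimality at the 5\% level costs about 36\% of extra time in the worst
case.

We then allow stopping before $T$. For $\eps<1/2$, Theorem \ref{T3} bounds the
power of every AUMP test with a given deadline, and the bound is attained in
the limit $\eps\to0$. Theorem \ref{T4} gives, as $\eps\to0$, the least
worst-case mean duration of any sequential test whose power dominates
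$\beta^\circ$.

Some ingredients are classical. A curved exponential family of processes
becomes non-curved when it is stopped at a level of a linear combination of its
canonical statistics; see S{\o}rensen \cite{Sor}. Our rule is a curtailed
version of this, with the score as the stopping statistic. Adusumilli
\cite{Adu} gives limit representations of sequential tests for independent
observations, and optimal tests based on the time at which a Brownian motion
reaches a boundary. Theorem \ref{T4} is a problem of Kiefer-Weiss type, and its
proof uses the device of two one-sided stopping rules, as in Lorden \cite{Lor}.
To our knowledge, the boundedness of the rule in real time, its comparison with
the envelope, and the three lower bounds are new, also for the unit root
problem.

\section{Prolonged Test}

We use the following condition. Its boundedness requirement serves to exclude
explosions.

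\bigskip

{\bf Condition} ${\cal A}$. {\sl The Borel function $\psi$ is positive, bounded
on every half-line $(-\infty,c]$ and differentiable at $0$, with $\psi(0)=1$
and $\dot\psi(0)>0$.}

\bigskip

The symbols $\Pb^T_u,\Ex^T_u$ refer to \eqref{model}, and $\Pb_u,\Ex_u$ to
\eqref{OU}, both on the whole half-line. Let $({\cal F}_t)$ be generated by $X$
and, if desired, an independent randomization available at time $0$.

A {\sl sequential test} is a family $(\tau_T,\phi_T)$, where $\tau_T$ is a
finite stopping time and $\phi_T\in[0,1]$ is an
${\cal F}_{\tau_T}$-measurable probability of rejecting ${\scr H}_0$. For
$\eps\in(0,1)$, it belongs to the class ${\scr K}_\eps$ if
$\Ex^T_0\phi_T\to\eps$ and $\tau_T/T$ is bounded in $\Pb^T_u$-probability as
$T\to\infty$, for each $u\ge0$. It is {\sl optimal at $u$} if
$$
\liminf_{T\to\infty}\bigl(\Ex^T_u\phi_T-\Ex^T_u\phi'_T\bigr)\ge0
$$
for all ${\cal F}_{\tau_T}$-measurable tests $\phi'_T$ with
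$\limsup\Ex^T_0\phi'_T\le\eps$. It is {\sl AUMP} if it is optimal at every
$u>0$.

For a c\`adl\`ag path $y$ put
$$
\Delta_s(y)=\frac{s-y(s)^2}{2},\qquad J_s(y)=\int_0^sy(r)^2\,\dd r .
$$
We omit the argument when $y=Y$. The likelihood ratio of \eqref{OU} on $[0,s]$
is
$$
Z_s(u)=\exp\Bigl\{u\Delta_s-\frac{u^2}{2}J_s\Bigr\}.
$$
By It\^o's formula, $\Delta_s=uJ_s-\int_0^sY\,\dd W$. Almost surely $J_s$
increases strictly to infinity. Hence the Dambis-Dubins-Schwarz theorem
\cite[Chapter V]{RY} gives
\begin{equation}
\label{DDS}
\Delta_s=B(J_s),
\end{equation}
where under $\Pb_u$ the process $B$ is a Wiener process with drift $u$,
relative to the time-changed filtration. Its first passage time $H_a$ at a
level $a>0$ has the well-known law
\begin{equation}
\label{pass}
\Pb_u\{H_a\le j\}=\Phi\Bigl(u\sqrt j-\frac a{\sqrt j}\Bigr)
+e^{2ua}\,\Phi\Bigl(-u\sqrt j-\frac a{\sqrt j}\Bigr).
\end{equation}

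Define
$$
Y_T(s)=\frac{X_{sT}-S_*sT}{\sqrt{S_*T}},\qquad
\rho_{a,j}(y)=\inf\{s:\ \Delta_s(y)\ge a\ \text{ or }\ J_s(y)\ge j\}.
$$
With $z=z_{\eps/2}$ and $d=1/(4z^2)$, let
$$
\tilde\tau(y)=\max\{1,\rho_{1/2,d}(y)\},\qquad
\tilde\phi(y)=\1\{J_{\tilde\tau(y)}(y)<d\}.
$$
The test of the Example is $\tilde\tau_T=T\tilde\tau(Y_T)$,
$\tilde\phi_T=\tilde\phi(Y_T)$. It does not depend on $\psi$.

\begin{theorem}
\label{T1}
Assume Condition ${\cal A}$ and let $\eps\in(0,1)$. Then
$T\le\tilde\tau_T\le\kappa_\eps T$ on every trajectory. The test
$(\tilde\tau_T,\tilde\phi_T)$ belongs to ${\scr K}_\eps$ and is AUMP. For every
$u>0$,
\begin{equation}
\label{power}
\Ex^T_u\tilde\phi_T\longrightarrow\tilde\beta(u)
=\Phi\Bigl(\frac u{2z}-z\Bigr)+e^u\,\Phi\Bigl(-\frac u{2z}-z\Bigr)
>\beta^\circ(u).
\end{equation}
Moreover, $\limsup\Pb^T_0\{\tilde\tau_T>T\}\le\sqrt2\,\eps$.
\end{theorem}

\noindent
{\bf Proof.} The bound on $\tilde\tau_T$ is the case $a=1/2$, $j=d$ of part (i)
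of the following lemma. Part (ii) will be used in Section 3.

\begin{lemma}
\label{L1}
Let $a,j>0$.

{\rm (i)} For every c\`adl\`ag path $y$, $\rho_{a,j}(y)\le2a+\sqrt{2j}$.

{\rm (ii)} For any $c,\delta>0$, there is positive $\Pb_0$-probability that for
all $s\le c$
\begin{equation}
\label{hug}
\min\Bigl\{\frac s2,a\Bigr\}-\delta<\Delta_s<a,\qquad
J_s<\frac{((s-2a)^+)^2}{2}+\delta .
\end{equation}
In particular, $\Pb_0\{\rho_{a,j}\ge c\}>0$ whenever $c<2a+\sqrt{2j}$.
\end{lemma}

\noindent
{\bf Proof.} If $2a<s<\rho_{a,j}(y)$, then $y(r)^2>r-2a$ for all $r\le s$.
Therefore $j>J_s(y)\ge(s-2a)^2/2$, which gives (i).

The inequalities \eqref{hug} define an open set of continuous paths on $[0,c]$
starting at zero. It contains $y(s)=((s-2a)^++\gamma s)^{1/2}$ for small
$\gamma>0$. Wiener measure charges every nonempty open set of such paths, and
Lemma \ref{L1} is proved.

\bigskip

Let $Z_{T,s}(u)$ be the density of $\Pb^T_u$ with respect to $\Pb^T_0$ on
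${\cal F}_{sT}$. We need the quadratic expansion of \cite{DK} uniformly in
time.

\begin{lemma}
\label{L2}
For any $u\ge0$ and $M>0$,
$$
\sup_{s\le M}\Bigl|\ln Z_{T,s}(u)-u\Delta_s(Y_T)+\frac{u^2}2J_s(Y_T)\Bigr|
\longrightarrow0
$$
in $\Pb^T_0$-probability. Under $\Pb^T_u$, the process $Y_T$ converges in law
in the Skorohod space to the solution of \eqref{OU}.
\end{lemma}

\noindent
{\bf Proof.} Put $\psi_r=\psi\bigl(-uY_T(r-)/(\dot\psi(0)\sqrt{S_*T})\bigr)$.
The likelihood formula for point processes reads
$$
\ln Z_{T,s}(u)=\sqrt{S_*T}\int_0^s\ln\psi_r\,\dd Y_T(r)
-S_*T\int_0^s(\psi_r-1-\ln\psi_r)\,\dd r .
$$
Under ${\scr H}_0$, $Y_T$ is a martingale with predictable variation $s$, and
it converges to a Wiener process. We may therefore stop it when $|Y_T|$ first
exceeds a large constant. Up to that time, uniformly in $r$,
\begin{align*}
\sqrt{S_*T}\,\ln\psi_r&=-uY_T(r-)+o(1),\\
S_*T\,(\psi_r-1-\ln\psi_r)&=\tfrac12u^2Y_T(r-)^2+o(1).
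\end{align*}
The stochastic integral of the first remainder is negligible by Doob's
inequality. Integration by parts gives
$$
-\int_0^sY_T(r-)\,\dd Y_T(r)=\Delta_s(Y_T)+\frac{Y_T(s)}{2\sqrt{S_*T}},
$$
and the expansion follows. Since $\Ex_0Z_M(u)=1$, Le Cam's third lemma gives
the convergence under $\Pb^T_u$. Lemma \ref{L2} is proved.

\bigskip

Let $\sigma$ and $\eta$ be the first times at which $\Delta_s\ge1/2$ and
$J_s\ge d$, respectively. On any path $\Delta_s\le s/2$, so $\sigma\ge1$ and
$\tilde\phi=\1\{\sigma<\eta\}$. By \eqref{DDS}, almost surely
$\sigma\ne\eta$ and $\Delta$ exceeds $1/2$ immediately after $\sigma$. As $J$
is strictly increasing, the functionals $\tilde\tau$ and $\tilde\phi$ are
$\Pb_u$-almost surely continuous. Thus for $u\ge0$
$$
\Ex^T_u\tilde\phi_T\longrightarrow\Pb_u\{H_{1/2}<d\}=\tilde\beta(u).
$$
Since $\tilde\beta(0)=2\Phi(-z)=\eps$, the test is in ${\scr K}_\eps$.

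Almost surely,
$$
\Delta_{\tilde\tau}=\tfrac12,\ J_{\tilde\tau}<d\ \text{ if }\tilde\phi=1,
\qquad
\Delta_{\tilde\tau}<\tfrac12,\ J_{\tilde\tau}\ge d\ \text{ if }\tilde\phi=0 .
$$
Fix $u>0$ and put $k=\exp\{u/2-u^2d/2\}$. Then $Z_{\tilde\tau}(u)>k$ in the
first case and $Z_{\tilde\tau}(u)<k$ in the second. So $\tilde\phi$ is the
almost surely unique Neyman-Pearson test at $u$, whatever $u$ is.

The variables $L_T=Z_{T,\tilde\tau_T/T}(u)$ converge in law under ${\scr H}_0$
to $Z_{\tilde\tau}(u)$. They and their limit have mean one, so they are
uniformly integrable. Any competing test satisfies
$\Ex^T_u\phi'_T\le k\,\Ex^T_0\phi'_T+\Ex^T_0(L_T-k)^+$. Hence
$$
\limsup\Ex^T_u\phi'_T\le k\eps+\Ex_0\bigl(Z_{\tilde\tau}(u)-k\bigr)^+
=\tilde\beta(u),
$$
and our test is AUMP.

Since $\tilde\tau\ge1$, we have $\tilde\beta(u)\ge\beta^\circ(u)$. By
uniqueness, equality would make $\tilde\phi$ a function of $Y$ on $[0,1]$. But
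on $\{J_1<d\}$ its conditional mean under $\Pb_0$, given this part of the path,
is $2\Phi\bigl(-Y(1)^2/(2\sqrt{d-J_1})\bigr)$. This lies strictly between $0$
and $1$ almost surely, so the inequality is strict.

Finally, the formula of Cameron and Martin \cite{CM} states that for $v>0$
$$
\Ex_0e^{-v^2J_1/2}=(\cosh v)^{-1/2}
=\sqrt2\sum_{n\ge0}\binom{-1/2}{n}e^{-(2n+1/2)v}.
$$
Using $e^{-av}=\Ex_0e^{-v^2H_a/2}$ and \eqref{pass}, we invert it to get
\begin{equation}
\label{small}
\Pb_0\{J_1\le x\}=2\sqrt2\sum_{n\ge0}\binom{-1/2}{n}
\Phi\Bigl(-\frac{4n+1}{2\sqrt x}\Bigr)
\le2\sqrt2\,\Phi\Bigl(-\frac1{2\sqrt x}\Bigr),
\end{equation}
because the terms alternate in sign and decrease in modulus. The event
$\tilde\tau_T>T$ implies $J_1(Y_T)<d$. Taking $x=d$ completes the proof of
Theorem \ref{T1}.

\bigskip

All the constants are explicit. Here are some values.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
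\hline
$\eps$&0.01&0.05&0.1&0.25&0.5\\\hline
$d$&0.0377&0.0651&0.0924&0.1889&0.5495\\\hline
$\kappa_\eps$&1.275&1.361&1.430&1.615&2.048\\\hline
\end{tabular}
\end{center}

Under ${\scr H}_0$ the mean prolongation is asymptotically at most $\eps T/z$.
For $\eps=0.05$ this is less than $0.026\,T$.

\section{Lower Bounds for the Duration}

The next theorem shows that the prolongation cannot be shortened. For the
worst-case duration, it suffices to require optimality on a bounded range of
alternatives, approximately $0<u\le5.54$ when $\eps=0.05$.

\begin{theorem}
\label{T2}
Assume Condition ${\cal A}$, let $\eps\in(0,1)$, and let
$(\tau_T,\phi_T)\in{\scr K}_\eps$ satisfy $\tau_T\ge T$.

{\rm (a)} If the test is optimal at every $u\in(0,2\sqrt2\,z]$, then
$$
\liminf_{T\to\infty}\Pb^T_0\{\tau_T>cT\}>0\qquad
\text{for every }c<\kappa_\eps .
$$

{\rm (b)} If the test is AUMP, then for all $u\ge0$ and $\delta>0$
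$$
\Pb^T_u\{\tau_T\le\tilde\tau_T-\delta T\}\longrightarrow0 .
$$
\end{theorem}

\noindent
{\bf Proof.} We begin with two lemmas, neither of which assumes $\tau_T\ge T$.
Write $L_T(u)=Z_{T,\tau_T/T}(u)$.

\begin{lemma}
\label{L3}
Let $(\tau_T,\phi_T)\in{\scr K}_\eps$. Every sequence $T\to\infty$ has a
subsequence along which, under $\Pb^T_0$ and for each $u\ge0$, the variables
$L_T(u)$ are uniformly integrable and
$$
\bigl(Y_T,\tau_T/T,\phi_T,L_T(u)\bigr)\Longrightarrow
\bigl(Y,\tau,\phi,Z_\tau(u)\bigr).
$$
The limit is defined on a space with a filtration $({\cal G}_s)$ and measures
$\Pb_u$ such that:

{\rm (i)} $\tau$ is a finite stopping time and $\phi$ is
${\cal G}_\tau$-measurable;

{\rm (ii)} $\dd\Pb_u/\dd\Pb_0$ equals $Z_s(u)$ on ${\cal G}_s$ and $Z_\tau(u)$
on ${\cal G}_\tau$;

{\rm (iii)} under $\Pb_u$, $Y$ solves \eqref{OU} with a $({\cal G}_s)$-Wiener
process.

\noindent
In particular, the law of $(\tau_T/T,\phi_T)$ under $\Pb^T_u$ converges along
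the subsequence to that of $(\tau,\phi)$ under $\Pb_u$.
\end{lemma}

\noindent
{\bf Proof.} By tightness, the first three components converge along a
subsequence. Let $\Pb_0$ be their limit law on
$C[0,\infty)\times[0,\infty)\times[0,1]$. Let $({\cal G}_s)$ be the
right-continuous filtration generated by
$$
\bigl(Y(\cdot\wedge s),\ \tau\wedge s,\ \phi\,\1\{\tau<s\}\bigr).
$$
Then (i) holds. For finite $T$, the corresponding triple is independent of the
increments of $Y_T$ after $s$. This independence passes to the limit when $s$
is not an atom of $\tau$. Such $s$ are dense, so $Y$ is a
$({\cal G}_s)$-Wiener process. Lemma \ref{L2} gives the joint convergence of
$L_T(u)$.

For fixed $M$, the variables $Z_{T,(\tau_T/T)\wedge M}(u)$ and their limit have
mean one, so they are uniformly integrable. If $M$ is not an atom of $\tau$, it
follows that
$$
\Pb^T_u\{\tau_T<MT\}\longrightarrow\Ex_0[Z_\tau(u);\ \tau<M].
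$$
Letting $M\to\infty$ and using tightness under $\Pb^T_u$, we get
$\Ex_0Z_\tau(u)=1$. Hence the $L_T(u)$ are uniformly integrable.

To define $\Pb_u$, give $(Y(\cdot\wedge\tau),\tau,\phi)$ the density
$Z_\tau(u)$, and continue $Y$ after $\tau$ by the equation in \eqref{OU}. The
density up to time $\tau\vee s$ is then $Z_{\tau\vee s}(u)$. It has mean one,
so its conditional mean given ${\cal G}_s$ is $Z_s(u)$. This proves (ii), and
Girsanov's theorem gives (iii). Lemma \ref{L3} is proved.

\bigskip

The second lemma says where an optimal test can stop, and identifies a region
that the path cannot visit before stopping. We put $2/K=0$ if $K=\infty$.

\begin{lemma}
\label{L4}
Let $0<K\le\infty$, and let $(\tau_T,\phi_T)\in{\scr K}_\eps$ be optimal at
every $u\in(0,K)$. For any limit in Lemma \ref{L3} there are real numbers
$a,j_0$ such that $\Pb_0$-almost surely
\begin{align}
\label{rej}
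\Delta_\tau\ge a,\quad J_\tau\le j_0+\tfrac2K(\Delta_\tau-a)
&\qquad\text{on }\{\phi>0\},\\
\label{acc}
\Delta_\tau\le a,\quad J_\tau\ge j_0+\tfrac2K(\Delta_\tau-a)
&\qquad\text{on }\{\phi<1\},
\end{align}
and the path $(J_s,\Delta_s)$, $s\le\tau$, does not meet the set
$$
V=\bigl\{(j,x):\ x>a,\ j>j_0+\tfrac2K(x-a)\bigr\}.
$$
\end{lemma}

\noindent
{\bf Proof.} For $u\in(0,K)$, the test $\phi$ is most powerful at level $\eps$
on ${\cal G}_\tau$. Otherwise some level $\eps$ test $f(Z_\tau(u))$ would have
greater power. By approximation in $L^1$ and multiplication by a factor
slightly below one, $f$ can be taken continuous. The tests $f(L_T(u))$ would
then beat $\phi_T$ along the subsequence, contrary to optimality.

Let $R$ and $A$ be the supports of the law of $(J_\tau,\Delta_\tau)$ on
$\{\phi>0\}$ and $\{\phi<1\}$. Both are nonempty, since $\Ex_0\phi=\eps$. The
necessity part of the Neyman-Pearson lemma gives
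$$
x-\frac u2\,j\ge x'-\frac u2\,j'\qquad
\text{for }(j,x)\in R,\ (j',x')\in A,\ 0<u<K .
$$
Letting $u\to0$ gives $x\ge x'$. Letting $u\to K$ gives
$j-\frac2Kx\le j'-\frac2Kx'$. A choice of separating values for these two
linear forms yields \eqref{rej} and \eqref{acc}. In particular,
$(J_\tau,\Delta_\tau)\notin V$ almost surely under every $\Pb_u$.

Suppose that the path meets $V$ before $\tau$ with positive probability. As $V$
is open, for some rational $s$ the event
$E=\{\tau>s,\ (J_s,\Delta_s)\in V\}\in{\cal G}_s$ has positive probability. Fix
$v\in(0,K/2)$. Then $\Pb_v(E)>0$, and under $\Pb_v$ the path after time $s$ is
$$
\bigl(J_s+r,\ \Delta_s+vr+w(r)\bigr),\qquad r\ge0,
$$
where $w$ is a Wiener process independent of ${\cal G}_s$. We have $v>0$ and
$2v/K<1$. So on $E$ there is a ${\cal G}_s$-measurable $\gamma>0$ such that
this path stays in $V$ forever if $|w(r)|<\gamma(1+r)$ for all $r$. That event
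has positive probability for each $\gamma>0$. Since $\tau$ is finite, we get
$\Pb_v\{(J_\tau,\Delta_\tau)\in V\}>0$, a contradiction. Lemma \ref{L4} is
proved.

\bigskip

Now let $\tau_T\ge T$, so that $\tau\ge1$. Apply Lemma \ref{L4} with
$K=2\sqrt2\,z$ in case (a) and $K=\infty$ in case (b). We claim that
\begin{equation}
\label{corner}
a\ge\frac12,\qquad j_0\ge d .
\end{equation}

If $a<1/2$, then any continuous path $y$ with $y(0)=y(1)=0$ and $J_1(y)$ large
has $(J_1(y),\Delta_1(y))\in V$. The same holds in a neighborhood of $y$, which
has positive Wiener measure. This contradicts Lemma \ref{L4}, so $a\ge1/2$.

On $\{\phi>0\}$ we have $H_a\le J_\tau$ by \eqref{rej}. If also $H_a>j_0$, then
\eqref{rej} excludes $J_\tau=H_a$, so $J_\tau>H_a$. But $B$ exceeds $a$
immediately after $H_a$, and the path then enters $V$ before $\tau$. Hence
$H_a\le j_0$ almost surely on $\{\phi>0\}$. Consequently $j_0>0$ and
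$$
2\Phi(-z)=\eps\le\Pb_0\{H_a\le j_0\}=2\Phi\bigl(-a/\sqrt{j_0}\bigr).
$$
So $j_0\ge a^2/z^2\ge d$, which proves \eqref{corner}.

\medskip

{\sl Part} (a). By the portmanteau theorem, it suffices to show that
$\Pb_0\{\tau>c\}>0$ for every limit and every $c\in[1,\kappa_\eps)$. Put
$b=a-Kj_0/2$.

If $b\ge1/2$, then on $\{\phi>0\}$
$$
\tau\ge2\Delta_\tau\ge2a=2b+Kj_0\ge1+Kd=\kappa_\eps .
$$

Let $b<1/2$. By \eqref{rej} and \eqref{acc}, the test does not stop in
$$
V'=\{(j,x):\ x<a,\ x-Kj/2>b\}.
$$
By \eqref{corner}, $c<2a+\sqrt{2j_0}$. It follows that
$$
\min\Bigl\{\frac s2,a\Bigr\}-\frac K2\cdot\frac{((s-2a)^+)^2}2>b,
\qquad1\le s\le c .
$$
Indeed, the left side is at least $1/2$ for $s\le2a$, and exceeds $a-Kj_0/2$
for $s\ge2a$. For small $\delta$, the event \eqref{hug} therefore keeps the
path in $V'$ throughout $[1,c]$. This event has positive probability, and
$\tau>c$ on it.

\medskip

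{\sl Part} (b). By \eqref{rej}--\eqref{corner}, almost surely
$\Delta_\tau\ge1/2$ or $J_\tau\ge d$. Together with $\tau\ge1$ this gives
$\tau\ge\tilde\tau$. Since
$(\tau_T/T,\tilde\tau_T/T)\Rightarrow(\tau,\tilde\tau)$ along the subsequence,
the assertion holds for $u=0$. The event in question belongs to
${\cal F}_{\kappa_\eps T}$, where $\Pb^T_u$ is contiguous to $\Pb^T_0$ by Lemma
\ref{L2}. Theorem \ref{T2} is proved.

\bigskip

If stopping before $T$ is allowed, a test can be made AUMP by discarding data.
The question is then how much power it can retain under a given deadline.

\begin{theorem}
\label{T3}
Assume Condition ${\cal A}$, and let $\eps\in(0,1/2)$ and $c>0$. Every AUMP
test in ${\scr K}_\eps$ with $\tau_T\le cT$ satisfies, for all $u>0$,
\begin{equation}
\label{dead}
\limsup_{T\to\infty}\Ex^T_u\phi_T\le
\Phi\Bigl(\frac{cu}{2z_\eps+\sqrt2}-z_\eps\Bigr).
\end{equation}
One such test has limit power
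\begin{equation}
\label{dead2}
\tilde\beta\Bigl(\frac{cu}{\kappa_\eps}\Bigr)\ge
\Phi\Bigl(\frac{cu}{2z_{\eps/2}+\sqrt2}-z_{\eps/2}\Bigr).
\end{equation}
The difference of the two right sides tends to zero as $\eps\to0$, uniformly in
$u$ and $c$.
\end{theorem}

\noindent
{\bf Proof.} Take any limit and apply Lemma \ref{L4} with $K=\infty$. Then
$j_0\ge0$, and $\phi=0$ on $\{J_\tau>j_0\}$. Optional stopping and the
Neyman-Pearson lemma give
\begin{equation}
\label{gauss}
\Ex_u\phi=\Ex_0\bigl[\phi\,e^{uB(j_0)-u^2j_0/2}\bigr]
\le\Phi\bigl(u\sqrt{j_0}-z_\eps\bigr).
\end{equation}
This settles the case $j_0=0$, so let $j_0>0$.

On $\{\phi<1\}$ we have $B(j_0)\le a$. This follows from \eqref{acc} if
$J_\tau=j_0$, and from the avoidance of $V$ if $J_\tau>j_0$. Thus
$\eps\ge\Pb_0\{B(j_0)>a\}$, that is, $a\ge z_\eps\sqrt{j_0}>0$. By \eqref{rej}
and \eqref{acc}, $\tau\ge\rho_{a,j_0}$. Lemma \ref{L1}(ii) now gives
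$$
c\ge2a+\sqrt{2j_0}\ge\bigl(2z_\eps+\sqrt2\bigr)\sqrt{j_0},
$$
and \eqref{dead} follows from \eqref{gauss}.

For \eqref{dead2}, take $\sqrt j=c/(2z+\sqrt2)$ and $a=z\sqrt j$. Stop at
$T\rho_{a,j}(Y_T)$, which is at most $cT$ by Lemma \ref{L1}(i). Reject if
$J(Y_T)$ has not yet reached $j$. The proof of Theorem \ref{T1}, with $(a,j)$
in place of $(1/2,d)$, shows that this test is in ${\scr K}_\eps$ and is AUMP.
Its limit power is \eqref{pass}, which equals $\tilde\beta(cu/\kappa_\eps)$.

Lastly, let $t$ be the argument of $\Phi$ in \eqref{dead}. The argument in
\eqref{dead2} is $(t+z_\eps)(2z_\eps+\sqrt2)/(2z+\sqrt2)-z$. For each fixed $t$
it tends to $t$, because $z-z_\eps\to0$. Convergence of distribution functions
to $\Phi$ is uniform, and Theorem \ref{T3} is proved.

\section{Comparison with the Neyman-Pearson Test}

We now drop the AUMP requirement and measure the cost by the mean duration. Let
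${\scr D}_\eps$ consist of the tests in ${\scr K}_\eps$ such that
$\liminf\Ex^T_u\phi_T\ge\beta^\circ(u)$ for every $u>0$. This class is nonempty
by Theorem \ref{T1}. Put
$$
m(\eps)=\inf_{{\scr D}_\eps}\ \sup_{u\ge0}\ \limsup_{T\to\infty}\
\frac{\Ex^T_u\tau_T}{T}.
$$

\begin{theorem}
\label{T4}
Assume Condition ${\cal A}$. Then
$$
m(\eps)=1-\frac{1+o(1)}{\sqrt{\pi\ln(1/\eps)}}\qquad\text{as }\eps\to0 .
$$
For small $\eps$, this expansion is achieved by a test with $\tau_T\le2T$ whose
limit power is strictly greater than $\beta^\circ(u)$ for every $u>0$.
\end{theorem}

\noindent
{\bf Proof.} Both bounds use stopping rules of the form
$$
\nu(y)=\inf\Bigl\{s:\ \Delta_s(y)\ge Dh+\frac p{2D}J_s(y)\ \text{ or }\
J_s(y)\ge D^2\Bigr\}.
$$
In each case the parameters will satisfy
$$
p\sim\sqrt{2\ln(1/\eps)},\qquad h=\frac p2+o(1),\qquad D\sim\frac1{2p}.
$$
Lemma \ref{L1}(i), with $a=D(h+p/2)$ and $j=D^2$, shows that $\nu\le2$ on every
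path when $\eps$ is small.

Under $\Pb_u$, the process $\bar B(r)=B(D^2r)/D$ is a Wiener process with drift
$\mu=uD$. Let $H$ be the first time at which $U(r)=\bar B(r)-pr/2$ reaches $h$.
Then $J_\nu=D^2(H\wedge1)$. From $\nu=2\Delta_\nu+Y(\nu)^2$ and Wald's identity
we obtain
\begin{equation}
\label{mean}
\Ex_u\nu=2pD\,g(\mu)+\Ex_uY(\nu)^2,\qquad
g(\mu)=\frac\mu p\,\Ex_u(H\wedge1).
\end{equation}

\begin{lemma}
\label{L5}
Let $\zeta\sim{\cal N}(0,1)$. Uniformly in $|x|\le3$,
$$
g(p+x)=1-\frac{\Ex|\zeta+x|+o(1)}{p}.
$$
\end{lemma}

\noindent
{\bf Proof.} The drift of $U$ is $\alpha=p/2+x$. By Wald's identity,
\begin{align*}
\alpha\,\Ex_u(1-H\wedge1)&=\Ex_u[U(1)-h;\ H\le1]\\
&=\Ex_u(U(1)-h)^+-\Ex_u[(U(1)-h)^-;\ H\le1].
\end{align*}
The first term is $\Ex(\zeta+x)^++o(1)$. By the strong Markov property, the
second is at most $\Ex_u\sup_r(-U(r))=1/(2\alpha)$. Therefore
$$
g(p+x)=\Bigl(1+\frac xp\Bigr)
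\Bigl(1-\frac{2\Ex(\zeta+x)^++o(1)}p\Bigr).
$$
Since $2\Ex(\zeta+x)^+-x=\Ex|\zeta+x|$, Lemma \ref{L5} is proved.

\bigskip

The minimum of $\Ex|\zeta+x|$ is $\sqrt{2/\pi}$, at $x=0$. Also
$\sqrt{2/\pi}/p\sim1/\sqrt{\pi\ln(1/\eps)}$.

\medskip

{\sl Lower bound.} Take
$$
p=z_{\eps/3},\qquad D=\frac1{2p},\qquad h=\frac1p\ln\frac1{p^2\eps}.
$$
Here $h=p/2+o(1)$, because $\ln(1/\eps)=p^2/2+O(\ln p)$. Let $(\tau,\phi)$ be
any limit of a test in ${\scr D}_\eps$.

By \eqref{small}, the test $\1\{J_1<D^2\}$ has level at most $\eps$. Hence for
all $u>0$
$$
\Ex_0[(1-\phi)Z_\tau(u)]\le1-\beta^\circ(u)
\le\Ex_0[Z_1(u);\ J_1\ge D^2]\le e^{u/2-u^2D^2/2}.
$$
Divide by the right side and let $u\to\infty$. Fatou's lemma shows that
$J_\tau\ge D^2$ almost surely on $\{\phi<1\}$.

Now fix $u=p/D$, so that $\mu=p$. On $\{\tau<\nu\}$ we have $J_\tau<D^2$, and
thus $\phi=1$. On this event we also have $Z_\tau(u)<e^{ph}$. Therefore
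$$
\Pb_u\{\tau<\nu\}\le e^{ph}\eps=p^{-2}.
$$
By Lemma \ref{L3}, \eqref{mean} and Lemma \ref{L5},
$$
\limsup_{T\to\infty}\frac{\Ex^T_u\tau_T}T\ge\Ex_u\tau
\ge\Ex_u\nu-\frac2{p^2}\ge g(p)-\frac2{p^2}
=1-\frac{\sqrt{2/\pi}+o(1)}p .
$$
The remainder does not depend on the test.

\medskip

{\sl The test for the upper bound.} This time take
$$
p=z_\eps,\qquad D=\frac{1+p^{-2}}{2p},\qquad h=\frac1p\ln\frac{p^3}\eps .
$$
All estimates below are for sufficiently large $p$. Stop at $\nu$, and reject
if $J_\nu<D^2$ or $\Delta_\nu>\lambda D$. In the limit problem the rejection
event is
$$
G=\{H<1\}\cup\{\bar B(1)>\lambda\}.
$$
As $\Pb_0\{H<\infty\}=e^{-ph}=\eps p^{-3}$, we can choose $\lambda\ge p$ with
$\Pb_0(G)=\eps$. Then
$$
\eps(1-p^{-3})\le\Phi(-\lambda)\le e^{-p(\lambda-p)}\eps,
$$
so $\lambda-p\le2p^{-4}$.

As in Theorem \ref{T1}, the stopping time and the decision are bounded and
almost surely continuous functionals of the path. Applied to $Y_T$, they give a
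test in ${\scr K}_\eps$ whose power and normalized mean duration converge to
$\Pb_u(G)$ and $\Ex_u\nu$.

\medskip

{\sl Its power.} Put $\mu'=u/(2p)$, so that $\mu-\mu'\ge\mu/(2p^2)$. The test
$\tilde\phi$ is a function of $B$ on $[0,d]$. Hence \eqref{power} and the
Neyman-Pearson lemma give
$$
\beta^\circ(u)<\tilde\beta(u)\le\Phi\Bigl(\frac u{2z}-p\Bigr)\le\Phi(\mu'-p).
$$
It is therefore enough to show that $\Pb_u(G)\ge\Phi(\mu'-p)$.

If $\mu\ge4p^{-2}$, then $\mu-\mu'\ge\lambda-p$, and
$\Pb_u(G)\ge\Phi(\mu-\lambda)\ge\Phi(\mu'-p)$.

Let $0<\mu<4p^{-2}$. Put $N=\{\bar B(1)>p\}$ and
$\ell=\exp\{\mu\bar B(1)-\mu^2/2\}$. The sets $G\setminus N$ and
$N\setminus G$ have the same $\Pb_0$-probability. It is at most $\eps p^{-3}$,
since $G\setminus N\subset\{H<1\}$. We have
$$
\Pb_u(G)-\Pb_u(N)=\Ex_0[\ell-1;\ G\setminus N]-\Ex_0[\ell-1;\ N\setminus G].
$$
On $N\setminus G$, $\ell-1\le e^{\mu\lambda}-1\le2\mu p$. On $G\setminus N$ we
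use $\ell-1\ge-\mu\bar B(1)^--\mu^2/2$. Since $\bar B(H)>0$, the strong Markov
property gives $\Ex_0[\bar B(1)^-;\ H<1]\le\eps p^{-3}$. Consequently
$$
\Pb_u(G)\ge\Phi(\mu-p)-3\eps\mu p^{-2}.
$$
On the other hand $\Phi'(p)\ge p\eps$, so
$$
\Phi(\mu-p)-\Phi(\mu'-p)\ge\Phi'(p)\,(\mu-\mu')\ge\frac{\eps\mu}{2p}.
$$
For $p\ge6$, these two estimates give the required inequality.

\medskip

{\sl Its mean duration.} Apply It\^o's formula to $Y^4$ and $Y^6$. Since
$15y^4-6uy^6\le14u^{-2}$ for $u>0$, and $\nu\le2$, we get
$$
\Ex_uY(\nu)^4\le6\,\Ex_uJ_\nu\le6D^2,\qquad \Ex_uY(\nu)^6\le28u^{-2}.
$$
If $0\le\mu\le p-3$, then \eqref{mean} and the first bound give
$$
\Ex_u\nu\le(1+p^{-2})\Bigl(1-\frac3p+\frac{\sqrt6}{2p}\Bigr)\le1-\frac1p .
$$
If $\mu>p-3$, then $u\ge p^2$, and the second bound gives
$\Ex_uY(\nu)^2=O(p^{-4/3})$ uniformly. Lemma \ref{L5} controls $g(\mu)$ for
$|\mu-p|\le3$. For $\mu\ge p+3$ we use $\Ex_uH=h/(\mu-p/2)$:
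$$
g(\mu)\le\frac{\mu h}{p\,(\mu-p/2)}\le\frac{(p+3)\,h}{p\,(p/2+3)}
=1-\frac{3+o(1)}p .
$$
Combining the three ranges, we obtain
$$
\sup_{u\ge0}\Ex_u\nu\le1-\frac{\sqrt{2/\pi}+o(1)}{p}.
$$
Theorem \ref{T4} is proved.

\section{Discussion}

\noindent
{\bf Remark 1.} The test constructed in Theorem \ref{T3} makes sense for every
$\eps\in(0,1)$, and for $c=1$ it uses only the interval $[0,T]$. The envelope,
which was simulated in \cite{DK}, therefore satisfies the explicit inequalities
$$
\tilde\beta(u/\kappa_\eps)\le\beta^\circ(u)<\tilde\beta(u),\qquad u>0 .
$$

\bigskip
\noindent
{\bf Remark 2.} The point process enters the proofs only through Lemma \ref{L2}
and the independence of increments under ${\scr H}_0$. Both hold for the
diffusion $\dd X_t=-(u/T)X_t\,\dd t+\dd W_t$, $X_0=0$, with
$Y_T(s)=X_{sT}/\sqrt T$. There the prolonged test is exactly uniformly most
powerful for every $T$. Both also hold for the autoregression
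$X_n=(1-u/T)X_{n-1}+\xi_n$, $X_0=0$, with independent standard Gaussian $\xi_n$
and $Y_T(s)=X_{\lfloor sT\rfloor}/\sqrt T$. So Theorems \ref{T1}--\ref{T4}
apply to these unit root problems as well.

\bigskip
\noindent
{\bf Remark 3.} For the point process, the bound
$\tilde\tau_T\le\kappa_\eps T$ holds for every $T$, whereas the size and the
power are limits. Theorem \ref{T4} shows that $m(\eps)<1$ for all sufficiently
small $\eps$, but does not give its value at a particular level. The arguments
rest on the identity $s=2\Delta_s+Y(s)^2$. They do not cover an unknown
intensity $S_*$, or the case $\dot\psi(0)=0$ of \cite[Remark 4]{DK}.

\end{document}
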